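# A Coding Theorem for Learning with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels are often collected one question at a time. We determine how many questions are needed to predict almost as well as the best of $N$ given predictors. For every loss on finite sets and every finite family of questions, possibly noisy and of unequal costs, the minimax excess risk under a budget $\alpha\ln N$ converges as $N\to\infty$. The limit is given by a formula involving one prediction, one label and one search tree. For accurate classification with five or more classes, the formula shows that a full label is worth exactly $192/125$ yes/no questions. For a general loss, the price of accurately selecting a predictor is a squared Gaussian width, up to universal constants. At moderate accuracy, no function of this width bounds the price.

## 1 Introduction

An annotator who cannot name the label of an example can often answer a yes/no question about it. A learner that pays per question must decide what to ask, and when to move to the next example.

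Arnal, Cabannes and Perchet (2024) studied the simplest form of this problem, the search for the mode of a distribution. They showed how to save questions with entropy codes that stop once the rest of the label no longer matters. Their motivation was classification, where a mode must be found for each input, and they suggested that a contextual version of their problem could be informative about active learning. They also listed variants with restricted, costly or noisy questions. This paper determines the asymptotic minimax risk of the contextual problem, leading constant included, for every loss and for all these variants at once.

### 1.1 The Learning with Partial Feedback Problem

Let $\mathcal Y$ be a set of $m\ge2$ labels, $\mathcal Z$ a finite set of predictions, and $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ a loss. Samples $(X_j,Y_j)_{j\ge1}$ are drawn independently from an unknown law $\rho$ on $\mathcal X\times\mathcal Y$. The risk of a predictor $h:\mathcal X\to\mathcal Z$ is $\mathcal R(h)=\mathbb E\,\ell(h(X),Y)$.

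The learner sees all the inputs for free, but no label. It has a finite family $\mathcal S$ of questions. A *query* consists in choosing an index $j$ and a question $S$, paying $c(S)\ge1$, and receiving an answer drawn from a known law $F(\cdot\mid Y_j,S)$ on a finite set. The noise is independent across queries. Each query may depend on the earlier answers, and any sample may be revisited.

**Problem 1.** *Given a class $\mathcal H$ of at most $N$ predictors and a budget $T$, design queries of total cost at most $T$, and output a predictor $\hat h$ with small excess risk $\mathcal R(\hat h)-\min_{h\in\mathcal H}\mathcal R(h)$.*

In the *selection* version of Problem 1, the output must belong to $\mathcal H$. This models the choice of one system among many on the basis of human judgments.

We speak of *subset questions* when $\mathcal S=2^{\mathcal Y}$, all costs are one, and the answer is $\mathbf 1\{Y_j\in S\}$. With the zero-one loss and a single input, this is the setting of Arnal et al. Other choices describe a taxonomy of labels, annotators of different prices and reliabilities, or full supervision.

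### 1.2 Related Work

The closest problem is the active labeling of Cabannes et al. (2022). They obtain rates in $T^{-1/2}$ for median regression, with upper and lower bounds that differ by a power of the output dimension. Hu et al. (2019) study yes/no annotation empirically. For classification with one guess per sample, Erez et al. (2024) reach excess risk $\epsilon$ with $O((\mathrm{poly}(m)+\epsilon^{-2})\ln N)$ queries. Su et al. (2026) treat randomly drawn subsets. Hutton, Melrod and Shao (2026) bound the realizable sample complexity for a fixed family of subsets, with one query per sample, and leave the agnostic case open. Lower bounds under bit constraints, up to constants, appear in O. Shamir (2014) and Acharya et al. (2020). We know of no earlier result giving the leading constant for general losses and questions.

Our algorithm uses exponential weights over predictors, as in Auer et al. (2002). It chooses its queries by the "exploration by optimization" of Lattimore and Szepesvári (2020). That method is dual to the information ratio of Russo and Van Roy (2016), as shown by Lattimore and György (2021). In the related theory of Foster et al. (2021), upper and lower bounds are generally separated by the logarithm of the number of models. Here we compute the coefficient of such a logarithm. Our lower bound uses random coding and soft covering (Wyner, 1975; Cuff, 2016), adapted to a decoder that knows the code and chooses its own measurements.

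The formula itself combines two classical notions, the value of information (Stratonovich, 1965) and the capacity per unit cost (Verdú, 1990).

### 1.3 Performance Metrics

We study the minimax excess risk
$$
\mathcal E(N,T)=\sup_{\mathcal X,\ |\mathcal H|\le N}\ \inf_{\text{algorithms}}\ \sup_\rho\ \mathbb E\Big[\mathcal R(\hat h)-\min_{h\in\mathcal H}\mathcal R(h)\Big].
$$
A superscript "sel" denotes the selection version of a quantity. Arnal et al. compare algorithms through the coefficient of $\ln(1/\delta)$ in the budget, where $\delta$ is the probability of error. We use the coefficient $\alpha$ of $\ln N$. The loss and the questions stay fixed as $N\to\infty$.

Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats. We write $\mu f$ for the mean of $f$ under $\mu$, and $C$ for universal constants.

### 1.4 Summary of Contributions

| Feedback | Queries needed, in units of $\epsilon^{-2}\ln N$ | Worth of one label, in queries |
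|---|---|---|
| Full labels | $1/2$ | $1$ |
| Subset questions, $m\ge5$ | $96/125$ | $1.536$ |
| Singletons only | between $(1-1/m)^2$ and $1$ | $2$ as $m\to\infty$ |
| One subset question per sample | $2(1-1/m)^2$ | $4$ as $m\to\infty$ |

*Table 1. The optimal budget for classification with excess risk $\epsilon$, as $N\to\infty$ and then $\epsilon\to0$. The last line refers to the variant defined at the end of Section 3.*

Think of $Z$ as the prediction of the best predictor, and of $Y$ as the label. Their joint law has an *advantage*, the loss saved by knowing $Z$. It also has a *capacity*, the information on $Z$ that questions about $Y$ yield per unit of cost. Locating a predictor takes $\ln N$ nats, so a budget $\alpha\ln N$ should miss any advantage hidden behind a capacity below $1/\alpha$. We prove that it misses exactly this much.

1. Theorem 1 gives the limit of $\mathcal E(N,\alpha\ln N)$. It is attained by a one-pass algorithm that reads $O(\ln N)$ inputs.
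2. Theorem 2 evaluates the formula for classification, which gives Table 1.
3. Theorem 3 evaluates it up to universal constants for selection under any loss, at high accuracy.
4. Theorem 4 shows that the usual complexity measures of the loss cannot replace the formula at moderate accuracy.

## 2 Advantage and Capacity

**Definition 1 (Search tree).** A *search tree* is a finite rooted tree whose internal nodes carry questions, with one child per answer. Running it on a label leads to a random leaf $V$. We identify $V$ with the list of questions and answers on its path, and write $c(V)$ for their total cost. The empty tree asks nothing.

**Definition 2 (Advantage and capacity).** Let $(Z,Y)$ have law $P$ on $\mathcal Z\times\mathcal Y$, with marginals $\mu$ and $p$. Let $Z'\sim\mu$ be independent of $Y$. Set
$$
\mathrm{adv}(P)=\min_z\mathbb E\,\ell(z,Y)-\mathbb E\,\ell(Z,Y),\qquad
\mathrm{adv}^{\rm sel}(P)=\mathbb E\,\ell(Z',Y)-\mathbb E\,\ell(Z,Y),
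$$
$$
\mathrm{cap}(P)=\sup\frac{I(Z;V)}{\mathbb E\,c(V)},
$$
where the supremum is over the nonempty search trees, run on $Y$.

The advantages are continuous in $P$. The capacity is a supremum of continuous functions, hence lower semicontinuous. The maxima below are therefore attained.

**Theorem 1 (Coding theorem).** *For every loss, every family of questions and every $\alpha>0$,*
$$
\lim_{N\to\infty}\mathcal E(N,\alpha\ln N)=\mathcal E_*(\alpha):=\max\{\mathrm{adv}(P):\ \mathrm{cap}(P)\le1/\alpha\}.
$$
*The same holds for selection, with $\mathrm{adv}^{\rm sel}$ in place of $\mathrm{adv}$.*

Equivalently, the limiting excess risk is below $\epsilon$ if and only if $\alpha$ exceeds
$$
\alpha_*(\epsilon):=\max\{1/\mathrm{cap}(P):\ \mathrm{adv}(P)\ge\epsilon\},
$$
with $1/0=\infty$ and $\max\emptyset=0$. We prove the lower bound now and the upper bound in Section 3.

### 2.1 A Decoding Game

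Fix $P$ with $\mathrm{cap}(P)<1/\alpha$ and set $T=\alpha\ln N$. Let $n=n(N)$ satisfy $n/\ln N\to\infty$ and $n=N^{o(1)}$.

Draw a *codebook* $(Z_{h,x})_{h\in[N],x\in[n]}$ of independent variables with law $\mu$. Draw $h^*$ uniformly in $[N]$, then independent labels $y_x\sim P(\cdot\mid Z=Z_{h^*,x})$. A *decoder* sees the codebook, queries the labels $y_x$ with budget $T$, and outputs a list of indices.

**Lemma 1.** *Fix $L$. Uniformly over the decoders whose list has at most $L$ elements, the list contains $h^*$ with probability $o(1)$.*

The difficulty is that the decoder can tailor its questions to the codewords that currently look likely. We handle this with one property of the codebook that holds for all transcripts at once.

For a list $v$ of questions and answers about one label, let $F(v\mid y)$ be the product of the probabilities of its answers. Define
$$
r(z,v)=\frac{\sum_yP(y\mid z)F(v\mid y)}{\sum_yp(y)F(v\mid y)}
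$$
whenever $\mu(z)$ and the denominator are positive. Since $\mu\, r(\cdot,v)=1$, we have $r\le B:=1/\min\{\mu(z):\mu(z)>0\}$.

Fix the codebook and a deterministic decoder. Let $\mathbb P_h$ be the law of the game given $h^*=h$. Let $\mathbb P_0$ be its law when the labels are independent with law $p$. A transcript $u$ gives a list $u_x$ for each $x$, and its likelihood ratio is
$$
\Lambda_h(u)=\frac{\mathbb P_h(u)}{\mathbb P_0(u)}=\prod_xr(Z_{h,x},u_x).
$$
Let $U_t$ be the transcript after $t$ queries, frozen once the decoder stops. The next lemma, proved in Appendix A.1, says that moving back and forth between labels does not beat the capacity.

**Lemma 2.** *For every $\kappa>\mathrm{cap}(P)$ there is $s\in(0,1]$, independent of $N$, with the following property. Set $\Psi(u)=\prod_x\mu\big[r(\cdot,u_x)^{1+s}\big]$. Then $\mathbb E_0\Psi(U_t)\le e^{s\kappa T}$ for every decoder and every $t$.*

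*Proof of Lemma 1.* Choose $\kappa\in(\mathrm{cap}(P),1/\alpha)$, write $\kappa\alpha=1-5\eta$, and take $s$ from Lemma 2. Set
$$
\tau=N^{1-4\eta},\qquad K=BN^\eta\tau,\qquad G_h(u)=\Lambda_h(u)^{1+s}\,\mathbf 1\{\Lambda_h(u)\le K\}.
$$
Let $\mathcal U$ be the set of all possible transcripts of at most $T$ queries. Then $\ln|\mathcal U|=O(T\ln n)$.

For fixed $u$, the $G_h(u)$ are independent functions of the codebook, with values in $[0,K^{1+s}]$ and means at most $\Psi(u)$. As $e^a\le1+2a$ on $[0,1]$, the exponential of $(\sum_hG_h(u)-2N\Psi(u))/K^{1+s}$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-1/N$,
$$
\frac1N\sum_hG_h(u)\le2\Psi(u)+\frac{K^{1+s}\ln(N|\mathcal U|)}N\qquad\text{for all }u\in\mathcal U.\tag{1}
$$
Fix such a codebook. By conditioning on its random seed, we may take the decoder deterministic.

Under $\mathbb P_h$, each process $1/r(Z_{h,x},(U_t)_x)$ is a nonnegative supermartingale started at one. By Ville's inequality, no factor of $\Lambda_h$ ever falls below $N^{-\eta}$, except with probability at most $nN^{-\eta}$. Outside this event, a query multiplies $\Lambda_h$ by at most $BN^\eta$. So if $\Lambda_h(U_t)$ reaches $\tau$, it does so first in $[\tau,K]$.

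By a change of measure, (1) and Lemma 2, for each $t$,
$$
\frac1N\sum_h\mathbb P_h\big(\tau\le\Lambda_h(U_t)\le K\big)
\le\tau^{-s}\,\mathbb E_0\frac1N\sum_hG_h(U_t)
\le2N^{-s\eta}+B^2N^{-2\eta}\ln(N|\mathcal U|).
$$
Summing over $t\le T$ shows that $\Lambda_{h^*}$ reaches $\tau$ with probability $o(1)$. Finally, at the end of the game,
$$
\frac1N\sum_h\mathbb P_h(h\text{ is listed},\ \Lambda_h<\tau)\le\frac\tau N\sum_h\mathbb P_0(h\text{ is listed})\le LN^{-4\eta}.\qquad\blacksquare
$$

### 2.2 Minimax Lower Bound

A codebook defines a class on $\mathcal X=[n]$ through $h(x)=Z_{h,x}$. Let $\rho$ be uniform on the pairs $(x,y_x)$. The inputs $(X_j)$ are independent of the game, and a query on sample $j$ is a query on $y_{X_j}$. Any learning algorithm, chosen as a function of the class, is thus a querying strategy for the game.

Fix $\xi>0$. The statements in the next three paragraphs hold with probability $1-o(1)$, uniformly over algorithms. First, Hoeffding's inequality gives $\mathcal R(h^*)\le\mathbb E\,\ell(Z,Y)+\xi$.

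*Selection.* For $h\ne h^*$, the pairs $(Z_{h,x},y_x)$ are independent with law $\mu\otimes p$. Since $Ne^{-2n\xi^2}\to0$, all these predictors have risk at least $\mathbb E\,\ell(Z',Y)-\xi$. By Lemma 1 with $L=1$, the output is one of them. Its excess risk is at least $\mathrm{adv}^{\rm sel}(P)-2\xi$.

*Arbitrary outputs.* Let $b=\min_z\mathbb E\,\ell(z,Y)$ and $\bar\ell(z',z)=\mathbb E[\ell(z',Y)\mid Z=z]$. To each $g:[n]\to\mathcal Z$ attach the list
$$
\mathcal L(g)=\Big\{h:\ \frac1n\sum_x\bar\ell(g(x),Z_{h,x})\le b-\xi\Big\}.
$$
For fixed $g$, the indices join this list independently, each with probability at most $e^{-2n\xi^2}$. Some list has $L$ or more elements with probability at most $|\mathcal Z|^n(Ne^{-2n\xi^2})^L$. This tends to zero for a constant $L>\xi^{-2}\ln|\mathcal Z|$. Lemma 1 then gives $h^*\notin\mathcal L(\hat h)$.

At least $n-T$ labels were never queried. Given the codebook, $h^*$, and the run of the algorithm, they are still independent with laws $P(\cdot\mid Z=Z_{h^*,x})$. By Hoeffding's inequality, $\mathcal R(\hat h)\ge b-2\xi-T/n$. The excess risk is at least $\mathrm{adv}(P)-3\xi-T/n$.

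Excess risks are bounded and $\xi$ is arbitrary. Averaging over codebooks, we get $\liminf\mathcal E(N,\alpha\ln N)\ge\mathrm{adv}(P)$, and likewise for selection.

If $\mathrm{cap}(P)=1/\alpha$, apply this to $P_t=(1-t)P+t\,\mu\otimes p$. The marginals are unchanged, so convexity of relative entropy gives $\mathrm{cap}(P_t)\le(1-t)/\alpha$. Letting $t\to0$ proves the lower bound of Theorem 1. $\blacksquare$

## 3 Weighted Search

The algorithm keeps a weight on each predictor. At a new input, the weights induce a distribution of predictions, and the search tree is designed for this distribution. The tree may be empty, in which case the sample is skipped.

We treat both versions of the problem together, writing $\mathrm{adv}$ for the relevant advantage. Fix $\epsilon>\mathcal E_*(\alpha)\ge0$ and $\xi\in(0,1)$. On the compact set $\{\mathrm{adv}\ge\epsilon\}$, the capacity is bounded below by a number larger than $1/\alpha$. Nonempty trees cost at least one. Hence there are $\kappa>1/\alpha$ and $\beta>0$ such that
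$$
\mathrm{adv}(P)\ge\epsilon\quad\Longrightarrow\quad\text{some tree satisfies }I(Z;V)-\kappa\,\mathbb E\,c(V)\ge\beta.\tag{2}
$$
Set $\lambda=\min(\beta,\xi^2)$.

**Definition 3 (Plan).** Let $\nu$ be a distribution on $\mathcal Z$ with full support. A *plan* for $\nu$ is a finitely supported distribution over triples made of:

- a search tree;
- a function $\phi_v:\mathcal Z\to\mathbb R$ at each leaf $v$, with $\nu e^{\phi_v}\le1$;
- a prediction $\hat z$.

In the selection version, we require that $\hat z$ has law $\nu$.

**Lemma 3.** *Each such $\nu$ has a plan for which, for all $z$ and $y$,*
$$
\mathbb E_y\big[\phi_V(z)-\kappa c(V)\big]\ge\lambda\big(\mathbb E\,\ell(\hat z,y)-\ell(z,y)-\epsilon-2\xi\big),
$$
*where $\mathbb E_y$ means that the tree is run on the label $y$.*

Say that $\nu$ *covers* $\nu'$ if $\nu'<e^{\lambda\xi}\nu$ pointwise. By compactness, a finite set $\mathcal M$ of distributions with full support covers every distribution on $\mathcal Z$. Fix a plan from Lemma 3 for each $\nu\in\mathcal M$, and let $c_{\max}$ be the largest cost of a leaf in these plans. None of this depends on $N$ or $\mathcal H$.

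> **Algorithm 1: Weighted Search**
>
> **Data:** a class $\mathcal H$ and a budget $T=\alpha\ln N$.
>
> Set $W_1(h)=1$ for all $h\in\mathcal H$, and $J_{\max}=\lceil\ln N/(\lambda\xi)\rceil$.
>
> **For** $j=1,\dots,J_{\max}$, as long as the remaining budget is at least $c_{\max}$:
> 1. For any input $x$, let $\nu_j(x)$ be the first element of $\mathcal M$ that covers the law of $h(x)$ when $h$ is drawn proportionally to $W_j$.
> 2. Draw a tree and its functions $\phi$ from the plan of $\nu_j(X_j)$. Run the tree on $Y_j$, reaching a leaf $V_j$.
> 3. Set $W_{j+1}(h)=W_j(h)\exp\phi_{V_j}(h(X_j))$.
>
> **Result:** $\hat h_j$, for $j$ uniform among the completed rounds. For selection, $\hat h_j$ is drawn proportionally to $W_j$. Otherwise, draw a fresh $\hat z_\nu$ from each plan and set $\hat h_j(x)=\hat z_{\nu_j(x)}$.

The algorithm reads $O(\ln N)$ inputs and never returns to an earlier sample. As it matches the lower bound, an unlimited pool of inputs and the right to revisit samples bring no first-order gain in the worst case.

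### 3.1 Proofs

*Proof of Lemma 3.* Consider the game in which we choose a plan, an opponent chooses $(z,y)$, and our payoff is
$$
\mathbb E_y[\phi_V(z)-\kappa c(V)]-\lambda\big(\mathbb E\,\ell(\hat z,y)-\ell(z,y)\big).
$$
Plans form a convex set, and the opponent has finitely many moves. By the minimax theorem, it suffices to show that against each mixed strategy $P$, the supremum of our payoff is at least $-\lambda(\epsilon+\xi)$.

For a given tree, take $\phi_v=\ln\big((1-t)P_{Z\mid V=v}/\nu+t\big)$, and $\phi_v=0$ at leaves of probability zero. As $t\to0$, $\mathbb E\,\phi_V(Z)$ tends to $I(Z;V)+D(\mu\|\nu)$. Take $\hat z\sim\nu$ for selection, and a minimizer of $\mathbb E\,\ell(\cdot,Y)$ otherwise. With $A=\mathbb E\,\ell(\hat z,Y)-\mathbb E\,\ell(Z,Y)\le1$, the payoff approaches
$$
I(Z;V)-\kappa\,\mathbb E\,c(V)+D(\mu\|\nu)-\lambda A.
$$
If $D(\mu\|\nu)\ge\xi^2$, the empty tree makes this nonnegative. If $\mathrm{adv}(P)\ge\epsilon$, so does the tree of (2). In the remaining case, $A\le\mathrm{adv}(P)+\xi\le\epsilon+\xi$, using Pinsker's inequality for selection. The empty tree then gives at least $-\lambda(\epsilon+\xi)$. $\blacksquare$

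*Proof of the upper bound in Theorem 1.* Let $h^*$ minimize the risk in $\mathcal H$, and let $J$ be the number of completed rounds. Let $e_j$ be the expected excess risk of $\hat h_j$ given $W_j$. Put $Q_j=\phi_{V_j}(h^*(X_j))-\kappa c(V_j)$.

Apply Lemma 3 with $z=h^*(X_j)$ and $y=Y_j$, and average over this fresh sample. This gives
$$
\mathbb E[Q_j\mid\text{past}]\ge\lambda(e_j-\epsilon-3\xi).
$$
The extra $\xi$ is needed for selection: if $\nu$ covers $\nu'$, then $\nu'\ell(\cdot,y)\le\nu\ell(\cdot,y)+\xi$.

Each round multiplies the total weight by at most $e^{\lambda\xi}$. Hence $\ln W_{J+1}(h^*)\le\ln N+J\lambda\xi$. With the martingale $M_i=\sum_{j\le i}(\mathbb E[Q_j\mid\text{past}]-Q_j)$, we obtain
$$
\lambda\sum_{j\le J}(e_j-\epsilon-4\xi)\le\ln N-\kappa\sum_{j\le J}c(V_j)+M_J.\tag{3}
$$
There are finitely many plans, so the increments of $M$ are bounded independently of $N$. Let $\zeta=\min(1,(\kappa\alpha-1)/2)$. Since $J_{\max}=O(\ln N)$, Azuma's maximal inequality gives $M_J\le\zeta\ln N$ with probability $1-o(1)$, uniformly in $\mathcal H$ and $\rho$. Assume this event.

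If $J<J_{\max}$, the algorithm has spent more than $T-c_{\max}$, and the right side of (3) is negative for large $N$. If $J=J_{\max}$, it is at most $2\ln N\le2\lambda\xi J$. In both cases the average of the $e_j$ is at most $\epsilon+6\xi$. Letting $\xi\to0$ and $\epsilon\to\mathcal E_*(\alpha)$ ends the proof. $\blacksquare$

### Aside on One Query per Sample

Suppose that each sample can be queried only once, and that only $n_0$ samples are available, with $n_0/\ln N\to\infty$ and $n_0=N^{o(1)}$. Theorem 1 then holds with the capacity restricted to trees of depth one.

Indeed, Section 3 applies with trees of depth at most one. In Section 2, take $n=n_0^3$. With probability $1-o(1)$ the inputs are distinct, so each $y_x$ is queried at most once. For such decoders, the proof of Lemma 2 involves only trees of depth at most one.

## 4 Classification

Theorem 1 reduces the analysis of an interactive procedure to a computation on one sample. We carry it out for $\mathcal Z=\mathcal Y$ and $\ell(z,y)=\mathbf 1\{z\ne y\}$, with noiseless questions of unit cost and arbitrary outputs.

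**Theorem 2 (The worth of a label).** *As $\epsilon\to0$, the quantity $\epsilon^2\alpha_*(\epsilon)$*

*(a) tends to $1/2$ if one query reveals the label;*

*(b) tends to $96/125$ for subset questions, if $m\ge5$;*

*(c) has all its limit points in $[(1-1/m)^2,1]$ if only singletons can be asked;*

*(d) tends to $2(1-1/m)^2$ with one subset question per sample.*

Part (a) matches the classical constant for prediction with expert advice (Cesa-Bianchi et al., 1997). In part (b), the hardest case is a five-way tie. The upper bound uses a Huffman tree on the classes tied for the mode, and lumps all other classes with one of them. Two ideas of Arnal et al., entropy coding and coarse partitions, thus yield the optimal constant.

### 4.1 Proofs

**Lower bounds.** Let $Z$ be uniform on $r\ge2$ classes. Let $Y=Z$ with probability $t=\epsilon r/(r-1)$, and otherwise redraw $Y$ uniformly among these classes. The advantage is $\epsilon$.

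A tree splits the $r$ classes into $L$ nonempty cells $E$. There are finitely many partitions, and a second-order expansion gives
$$
I(Z;V)=\frac{1+o(1)}2\sum_E\sum_z\frac1r\,\frac{t^2(\mathbf 1\{z\in E\}-|E|/r)^2}{|E|/r}=\frac{1+o(1)}2\,t^2(L-1).
$$
Therefore
$$
\liminf\epsilon^2\alpha_*(\epsilon)\ge2\Big(1-\frac1r\Big)^2\inf_{\text{trees with }L\ge2}\frac{\mathbb E\,c(V)}{L-1}.
$$

- For (a), take $r=2$. The infimum is $1$.
- For (b), take $r=5$. For $L=2,3,4,5$, the depths of the five classes sum to at least $5,7,10,12$ respectively. The infimum is $3/5$, and $2\cdot\frac{16}{25}\cdot\frac35=\frac{96}{125}$.
- For (c), take $r=m$. The tree tries $L-1$ classes in turn, so its expected cost is at least $\sum_{i=0}^{L-2}(1-i/m)\ge(L-1)/2$.
- For (d), take $r=m$. Here $L\le2$ and the infimum is $1$.

**Upper bounds.** The following lemma holds for any loss and any questions.

**Lemma 4.** *Run a random search tree, drawn independently of $(Z,Y)\sim P$. Let $f:\mathcal Z\to[-b,b]$ depend on this draw and on the leaf. For all $\theta\ge0$,*
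$$
\mathrm{cap}(P)\,\mathbb E\,c(V)\ge\theta\,\mathbb E[f(Z)-\mu f]-\tfrac12\theta^2e^{2\theta b}\,\mathbb E\operatorname{Var}_\mu f.
$$

*Proof.* Given the draw and the leaf $v$, the Donsker–Varadhan inequality gives
$$
D(P_{Z\mid V=v}\|\mu)\ge\theta\,\mathbb E[f(Z)-\mu f\mid v]-\ln\mu e^{\theta(f-\mu f)}.
$$
Bound the last term using $e^a\le1+a+a^2e^{|a|}/2$, then average. $\blacksquare$

Take a sequence $\epsilon\to0$ and laws $P$ attaining $\alpha_*(\epsilon)$. The lower bounds give $\mathrm{cap}(P)=O(\epsilon^2)$. Passing to a subsequence, assume $\mu\to\mu^*$ and $p\to p^*$. Let $\mathcal B$ be the set of modes of $p^*$, let $r=|\mathcal B|$, and let $q\le1/r$ be their common mass.

Set $\Delta(z,y)=P(z,y)-\mu(z)p(y)$. In all four settings, one query reveals $\mathbf 1\{Y=y\}$. Pinsker's inequality therefore gives $2\Delta(z,y)^2\le\mu(z)\,\mathrm{cap}(P)$. Moreover,
$$
\epsilon\le\mathrm{adv}(P)=\sum_z\Delta(z,z)-\sum_z\mu(z)\big(\max p-p(z)\big).
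$$
The first sum is $O(\epsilon)$. So for $z\notin\mathcal B$ we have $\mu(z)=O(\epsilon)$, and hence $\Delta(z,y)=o(\epsilon)$. In particular $\mu^*$ is supported on $\mathcal B$. As $\sum_z\Delta(z,y)=0$, we also have $\sum_{z\in\mathcal B}\Delta(z,y)=o(\epsilon)$ for each $y$.

Consider a fixed random tree and a bounded statistic $f$ such that, for some function $a$,
$$
\mathbb E_yf(z)=\mathbf 1\{z=y\}+a(y)\qquad\text{for all }z\in\mathcal B,\ y\in\mathcal Y.\tag{4}
$$
By the previous paragraph,
$$
\mathbb E[f(Z)-\mu f]=\sum_{z,y}\Delta(z,y)\,\mathbb E_yf(z)\ge\epsilon-o(\epsilon).
$$
This forces $r\ge2$, since $f=0$ satisfies (4) when $r=1$. Suppose that under $(\mu^*,p^*)$ the expected cost is $\bar c$ and $\mathbb E\operatorname{Var}_{\mu^*}f\le\bar v$, with $\bar v>0$. Lemma 4 with $\theta=\epsilon/\bar v$ yields, along the subsequence,
$$
\limsup\epsilon^2\alpha_*(\epsilon)\le2\bar c\bar v.
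$$
We now choose the search in each case. Throughout, we use $\sum_z\mu^*(z)(1-\mu^*(z))\le1-1/r$.

(a) Take $f(z)=\mathbf 1\{z=Y\}$. Then $\bar c=1$ and $\bar v=(r-1)/r^2\le1/4$.

(b) Draw $z'$ uniformly in $\mathcal B$. Let $\tilde Y=Y$ if $Y\in\mathcal B$, and $\tilde Y=z'$ otherwise. Under $p^*$, the variable $\tilde Y$ is uniform on $\mathcal B$. Identify it with a Huffman tree, of average depth $d_r$, and take $f(z)=\mathbf 1\{z=\tilde Y\}$. Then (4) holds, and $2\bar c\bar v=2d_r(r-1)/r^2$.

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $d_r$ | $1$ | $5/3$ | $2$ | $12/5$ | $8/3$ | $20/7$ |
| $2\bar c\bar v$ | $1/2$ | $20/27$ | $3/4$ | $96/125$ | $20/27$ | $240/343$ |

For $r\ge8$ we have $d_r\le3r/8$, because $d_8=3$, $d_9=29/9$, $d_{10}=17/5$, and $d_r\le\lceil\log_2r\rceil$ in general. This gives $2\bar c\bar v\le3/4$. The largest value is $96/125$.

(c) Try the classes of $\mathcal B$ in turn until a positive answer, and take $f(z)=\mathbf 1\{z=Y\in\mathcal B\}$. With $u=q(r-1)$, we get $\bar c=r(1-u/2)$ and $\bar v=u/r$. Thus $2\bar c\bar v=u(2-u)\le1$.

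(d) Draw $z'$ uniformly in $\mathcal B$, ask whether $Y=z'$, and take $f(z)=r\mathbf 1\{z=z'\}(\mathbf 1\{Y=z'\}-q)$. Then $\bar c=1$ and $\bar v=(r-1)q(1-q)\le(1-1/m)^2$. $\blacksquare$

## 5 Chained Search

For a general loss, the relevant parts of a label can be organized by chaining. Let $(g_z)$ be independent standard Gaussian variables, and set
$$
\mathbb G_\mu(f)=\sum_zg_z\sqrt{\mu(z)}\,\big(f(z)-\mu f\big),\qquad w(\ell)=\max_\mu\ \mathbb E\max_y\mathbb G_\mu(\ell(\cdot,y)).
$$
We call $w(\ell)$ the *width* of the loss, and assume that it is positive.

**Theorem 3 (High-accuracy selection).** *For subset questions,*
$$
\alpha_*^{\rm sel}(\epsilon)\le C\Big(\frac{w(\ell)^2}{\epsilon^2}+\frac{\ln m}\epsilon\Big)\quad\text{for all }\epsilon>0,
\qquad\text{and}\qquad
\liminf_{\epsilon\to0}\epsilon^2\alpha_*^{\rm sel}(\epsilon)\ge\frac{w(\ell)^2}{\ln2}.
$$

Since $\mathrm{adv}\le\mathrm{adv}^{\rm sel}$, the upper bound also applies to $\alpha_*$. Its proof uses a search that asks at most four questions on average, whatever the label. The link between chaining and variable-length codes is due to Maurer (2010) and Chu and Raginsky (2023). Estimating a telescoping sum through one random term follows Rhee and Glynn (2015).

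### 5.1 Proofs

**Upper bound.** We use the majorizing measure theorem (Talagrand, 2021, Theorem 2.10.1) in the following form. Let $(G_y)_{y\in\mathcal Y}$ be a centered Gaussian vector, and let $d(y,y')^2=\mathbb E(G_y-G_{y'})^2$. There are sets $\mathcal Y_j\subset\mathcal Y$, with $|\mathcal Y_0|=1$ and $|\mathcal Y_j|\le2^{2^j}$, such that $\sum_{j\ge0}2^{j/2}d(y,\mathcal Y_j)\le C\,\mathbb E\max_{y'}G_{y'}$ for every $y$.

Fix $P$ with $\mathrm{adv}^{\rm sel}(P)\ge\epsilon$, and apply this to $G_y=\mathbb G_\mu(\ell(\cdot,y))$. Let $J\ge1$ be minimal with $2^{2^J}\ge m$, so that $2^J\le2\log_2m$. Let $y_j$ be a closest point to $y$ in $\mathcal Y_j$ for $j<J$, and let $y_J=y$. By the triangle inequality, $\sum_{j=1}^J2^{j/2}d(y_j,y_{j-1})\le W$ for some $W=Cw(\ell)$. For $1\le j\le J$, set
$$
q_j(y)=\frac12\Big(\frac{2^{-j/2}d(y_j,y_{j-1})}W+2^{-J}\Big).
$$
Then $\sum_jq_j(y)\le1/2$ and $\sum_j2^jq_j(y)\le3/2$.

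Assign to each label $y$ a random level, equal to $j$ with probability $q_j(y)$ and to $0$ otherwise. Ask whether the level of the hidden label is $0,1,2,\dots$ in turn. At level $0$, stop and set $f=0$. At level $j\ge1$, identify the pair $(y_{j-1},y_j)$ with at most $2^{j-1}+2^j$ further questions, and set
$$
f=\frac{\ell(\cdot,y_{j-1})-\ell(\cdot,y_j)}{q_j(y)}.
$$
The pair determines $q_j(y)$, so $f$ can be computed.

The expected cost is at most $1+\sum_jq_j(y)(j+3\cdot2^{j-1})\le4$. We have $\mathbb E_yf=\ell(\cdot,y_0)-\ell(\cdot,y)$, where $y_0$ does not depend on $y$. Hence $\mathbb E[f(Z)-\mu f]=\mathrm{adv}^{\rm sel}(P)$. Finally, $|f|\le b:=4\log_2m$, and
$$
\mathbb E_y\operatorname{Var}_\mu f=\sum_j\frac{d(y_j,y_{j-1})^2}{q_j(y)}\le2W^2.
$$
Lemma 4 with $\theta=\min(\epsilon/(6W^2),1/(2b))$ gives $4\,\mathrm{cap}(P)\ge\theta\epsilon/2$, which proves the bound.

**Lower bound.** Let $\mu$ attain the width, and draw $Z_1,\dots,Z_k$ independently from $\mu$. Let $Y$ maximize $\frac1k\sum_i(\mu\ell(\cdot,y)-\ell(Z_i,y))$, and let $Z$ be one of the $Z_i$ chosen uniformly. Then $\mathrm{adv}^{\rm sel}$ is the expectation of this maximum. By the central limit theorem and uniform integrability, it equals $(w(\ell)+o(1))/\sqrt k$.

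For any tree, convexity, the independence of the $Z_i$ and Shannon's source coding bound give
$$
I(Z;V)\le\frac1k\sum_iI(Z_i;V)\le\frac{H(V)}k\le\frac{\ln2}k\,\mathbb E\,c(V).
$$
Take $k=\lfloor(1-\xi)w(\ell)^2/\epsilon^2\rfloor$, and let $\epsilon\to0$, then $\xi\to0$. $\blacksquare$

## 6 Layered Labels

One might hope that the term $\ln m/\epsilon$ of Theorem 3 can be dropped. The next theorem rules this out.

**Theorem 4 (Bounded width, unbounded price).** *For every integer $k\ge4$ there is a loss with values in $[0,1]$ such that $w(\ell)\le C$ and, for subset questions, $\alpha_*^{\rm sel}(1/2)\ge\alpha_*(1/2)\ge k/30$.*

A bounded width controls the Rademacher averages, the $L^2$ covering numbers and the fat-shattering dimensions of the functions $\ell(\cdot,y)$ at all scales. None of these quantities alone can therefore bound the price of partial feedback.

The labels have many layers of $k$ tags. Any two distinct tags of a layer reveal all earlier layers, in the spirit of secret sharing (A. Shamir, 1979). This prevents a label from fitting noise in many layers at once, which keeps the width small. A single random tag, however, behaves as if the $k$ tags were independent, which keeps the capacity small.

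Set $J=k^2$. For $j=1,\dots,J$, choose a prime field $\mathbb F_j$ and an injection
$$
\iota_j:\prod_{i<j}\mathcal Z_i^k\to\mathbb F_j,\qquad\text{where }\mathcal Z_i=\mathbb F_i^{k^2}.
$$
A label is a sequence $y=(y^1,\dots,y^J)$, where $y^j=(t_1,\dots,t_k)\in\mathcal Z_j^k$ satisfies
$$
\langle t_a,t_b\rangle=\iota_j(y^{<j})\qquad\text{for all }a\ne b.\tag{5}
$$
A prediction is a sequence $z\in\prod_j\mathcal Z_j$. The loss $\ell(z,y)$ is the fraction of layers $j$ for which $z^j$ is not an entry of $y^j$.

### 6.1 Proofs

The next two lemmas are proved in Appendix A.2. Let $\xi=2^{-k/2}\le1/4$.

**Lemma 5.** *Fix $j$ and a prefix $y^{<j}$. Some tuples satisfy (5); let $Q$ be the uniform law on them. If $\psi_1,\dots,\psi_k\ge0$ have $L^2$ norm at most one under the uniform law on $\mathcal Z_j$, then $\mathbb E_Q\prod_a\psi_a(t_a)\le(1+\xi)/(1-\xi)$.*

**Lemma 6.** *The loss satisfies $w(\ell)\le C$.*

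Draw the layers of $Y$ in order, each from its law $Q$. Let $Z^j$ be a uniformly chosen entry of $Y^j$, with independent choices across layers. Then $\ell(Z,Y)=0$.

For a fixed $z$, apply Lemma 5 with one function equal to the normalized indicator of $z^j$ and the others equal to one. It shows that $z^j$ is an entry of $Y^j$ with probability at most $\frac53k\,2^{-k^2/2}\le\frac12$. The advantage is therefore at least $1/2$.

Let $\nu$ be a law on tuples, and $\bar\nu$ the law of a uniformly chosen entry. Let $\psi$ be the square root of the density of $\bar\nu$ with respect to the uniform law. The Donsker–Varadhan inequality and Lemma 5 give
$$
\frac k2D(\bar\nu\|\mathrm{unif})=\mathbb E_\nu\ln\prod_a\psi(t_a)\le D(\nu\|Q)+3\xi.\tag{6}
$$

Now let $V$ be the leaf of a nonempty tree. Given $Y^{<j}$, the variable $Z^{<j}$ is independent of $(V,Z^j)$. By the chain rule, convexity and (6),
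$$
\begin{aligned}
I(Z;V)&\le\mathbb E\,D(P_{Z\mid V}\|\mathrm{unif})=\sum_j\mathbb E\,D(P_{Z^j\mid V,Z^{<j}}\|\mathrm{unif})\\
&\le\sum_j\mathbb E\,D(P_{Z^j\mid V,Y^{<j}}\|\mathrm{unif})\\
&\le\frac2k\sum_j\big(I(Y^j;V\mid Y^{<j})+3\xi\big)=\frac2k\big(H(V)+3J\xi\big).
\end{aligned}
$$
We have $H(V)\le\ln2\cdot\mathbb E\,c(V)$, $\mathbb E\,c(V)\ge1$, and $J\xi=k^22^{-k/2}\le9/2$. The capacity is thus at most $30/k$. With Lemma 6, this proves Theorem 4. $\blacksquare$

## Conclusion

With a budget $\alpha\ln N$, the limiting worst-case excess risk is the largest advantage that can be hidden behind a capacity of $1/\alpha$. This holds for any loss and any finite family of questions. For accurate classification, about one and a half yes/no questions replace a label, however many classes there are.

The results concern the worst class of a given size as $N\to\infty$. They do not sharpen the distribution-dependent bounds of Arnal et al. for a single input. Algorithm 1 stores one weight per predictor and solves a game over search trees, and we do not know how to reach the same constant efficiently.

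## Appendix

### A.1 Additional Proofs for Section 2

*Proof of Lemma 2.* We start with one label. Let $\beta=(\kappa-\mathrm{cap}(P))/2$, and fix a positive integer $k\ge\beta^{-1}\ln|\mathcal Z|$. Given a nonempty tree with leaf $V$, let $V'$ be the part of $V$ made of its first $k$ queries. Costs are at least one, so $\mathbb P(V\ne V')\le\mathbb E\,c(V')/k$. Hence
$$
\mathbb E\ln r(Z,V)=I(Z;V)\le I(Z;V')+\mathbb P(V\ne V')\ln|\mathcal Z|\le(\kappa-\beta)\,\mathbb E\,c(V').
$$
The variable $R=\ln r(Z,V)-\kappa c(V')$ therefore satisfies $\mathbb ER\le-\beta$. It also satisfies $R\le\ln B$ and
$$
\mathbb ER^2\le\sigma^2:=2\sup_{0<t\le B}t\ln^2t+2\big(\kappa k\max_Sc(S)\big)^2.
$$
Choose $s\in(0,1]$ with $s\ln B\le1$ and $s\sigma^2\le\beta$. This choice does not depend on the tree. As $e^a\le1+a+a^2$ for $a\le1$, we get $\mathbb Ee^{sR}\le1$.

Define $\varphi(v)=e^{-s\kappa c(v)}\mu[r(\cdot,v)^{1+s}]$. The law of $Z$ given $V=v$ has density $r(\cdot,v)$ with respect to $\mu$. Thus
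$$
\mathbb E\,\varphi(V)=\mathbb E\exp\big(s(\ln r(Z,V)-\kappa c(V))\big)\le1,
$$
and the same bound is trivial for the empty tree.

For a list $v$, let $\Phi(v)$ be the supremum over all trees of $\mathbb E\,\varphi(vV)$. Here the tree is run on a label drawn from the posterior of $p$ given $v$, and $vV$ is the concatenation. Then $\Phi\ge\varphi$ and $\Phi(\emptyset)=1$. Asking one more question cannot increase $\Phi$ on average, since a question followed by a tree for each answer is itself a tree.

Under $\mathbb P_0$, given the transcript, each label follows the posterior of $p$ given its own list. So $\prod_x\Phi((U_t)_x)$ is a supermartingale started at one. It dominates $e^{-s\kappa T}\Psi(U_t)$, which proves the lemma. $\blacksquare$

### A.2 Additional Proofs for Section 6

*Proof of Lemma 5.* This is the usual character-sum estimate for inner products (see Chor and Goldreich, 1988). Let $q=|\mathbb F_j|$ and $u=\iota_j(y^{<j})$, and let $\chi$ be a nontrivial additive character. Then
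$$
q^{\binom k2}\,\mathbf 1\{(5)\text{ holds}\}=\sum_{(\gamma_{ab})_{a<b}}\chi\Big(\sum_{a<b}\gamma_{ab}\big(\langle t_a,t_b\rangle-u\big)\Big).
$$
Multiply by $\prod_a\psi_a(t_a)$ and average over independent uniform tags. The term $\gamma=0$ gives $\prod_a\mathbb E\psi_a\le1$.

If $\gamma_{ab}\ne0$, freeze the other tags. The average over $t_a,t_b$ has the form $\mathbb E[\psi'(t_a)\psi''(t_b)\chi(\gamma_{ab}\langle t_a,t_b\rangle)]$, with $|\psi'|=\psi_a$ and $|\psi''|=\psi_b$. By Cauchy–Schwarz and Parseval, its modulus is at most $q^{-k^2/2}$. The other functions have mean at most one.

The terms with $\gamma\ne0$ thus total at most $q^{\binom k2-k^2/2}\le\xi$ in modulus, and the whole average is at most $1+\xi$. When all $\psi_a=1$, it is at least $1-\xi$. Dividing gives the result. $\blacksquare$

*Proof of Lemma 6.* Fix $\mu$, with marginals $\mu_j$. For $A\subset\mathcal Z_j$, let $G_j(A)=\mathbb G_\mu(\mathbf 1\{z^j\in A\})$. This centered Gaussian variable is additive in $A$ and has variance at most $\mu_j(A)$.

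Split the set of entries of $y^j$ into its heaviest tag under $\mu_j$, with ties broken in a fixed way, and the remaining set $A_j(y)$. Then
$$
J\,|\mathbb G_\mu(\ell(\cdot,y))|\le\sum_j\max_t|G_j(\{t\})|+\sum_j|G_j(A_j(y))|.
$$
Each maximum in the first sum has mean at most $(\sum_t\mu_j(t))^{1/2}=1$. In the second sum, sets of mass zero contribute nothing. We group the other layers by scale:
$$
\mathcal J_s(y)=\{j:\ 2^{-s-1}<\mu_j(A_j(y))\le2^{-s}\},\qquad s\ge0.
$$

*Counting prefixes.* Let $j\in\mathcal J_s(y)$. Let $a$ be the total mass of the set of entries of $y^j$, and $a'$ the mass of the heaviest. Two independent draws from $\mu_j$ are distinct entries of $y^j$ with probability at least $a(a-a')\ge\mu_j(A_j(y))^2>4^{-s-1}$. By (5), their inner product is then $\iota_j(y^{<j})$. Since $\iota_j$ is injective, the labels with $j\in\mathcal J_s(y)$ have at most $4^{s+1}$ distinct prefixes $y^{<j}$.

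*Layers that are not last in their group.* For $d\ge1$, let $\mathcal F_{j,d,s}$ collect the sets $A_j(y)$ over the labels for which $j$ and $j+d$ both lie in $\mathcal J_s(y)$. The prefix $y^{<j+d}$ determines $A_j(y)$, so $|\mathcal F_{j,d,s}|\le4^{s+1}$. Set
$$
M_{j,s}=\max_{d\ge1}\ \max_{A\in\mathcal F_{j,d,s}}\big(2^{s/2}|G_j(A)|-d\big)_+.
$$
By Jensen's inequality,
$$
\mathbb EM_{j,s}\le\ln\Big(1+\sum_{d\ge1}4^{s+1}\cdot2e^{1/2-d}\Big)\le C(s+1).
$$
The gaps between consecutive elements of $\mathcal J_s(y)$ sum to at most $J$. For every $y$, the layers that are not last in $\mathcal J_s(y)$ therefore contribute at most $2^{-s/2}(J+\sum_jM_{j,s})$.

*Last layers.* Let $\Gamma^4=\sum_{j,t}G_j(\{t\})^4/\mu_j(t)$, the sum running over tags of positive mass. Then $\mathbb E\Gamma\le(3J)^{1/4}$ and $|G_j(\{t\})|\le\mu_j(t)^{1/4}\Gamma$. The last layer of $\mathcal J_s(y)$ contributes at most $k2^{-s/4}\Gamma$.

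Summing over $s$ gives
$$
J\,\mathbb E\max_y\mathbb G_\mu(\ell(\cdot,y))\le CJ+CkJ^{1/4}.
$$
Since $J=k^2$, the width is bounded by a universal constant. $\blacksquare$
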